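# A near-linear lower bound on the iteration complexity of the MAP decoder for massive MIMO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most scalable detectors for massive MIMO are iterative: they use the channel matrix only through matrix–vector products. We ask how many products are needed to reproduce the decisions of the MAP detector. We consider $n$ equal-power BPSK users on a real i.i.d. Gaussian channel, at any fixed SNR and any fixed antenna ratio. For every $\epsilon>0$, we prove that any algorithm limited to $n^{1-\epsilon}$ adaptive products disagrees with the MAP detector on a constant fraction of the bits, with probability approaching one. The fraction depends on $\epsilon$, the SNR and the antenna ratio. Computation between products is unrestricted. The exponent is optimal, since $n$ products reveal the whole matrix. The proof rests on two facts about the MAP objective. A tiny change in the noise scatters the minimizer over many distant near-optimal vectors, and a low-dimensional subspace is close to few of them.

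**Index terms:** massive MIMO, JO detector, iterative detection, query complexity, Gaussian comparison inequalities.

## 1. Introduction

Receivers with very large antenna arrays favor detectors whose basic step is a multiplication by the channel matrix or its transpose. Examples are interference cancellation, approximate message passing (AMP), and first-order solvers for convex relaxations. Their usual benchmark is the maximum a posteriori (MAP) detector, which solves a combinatorial least-squares problem.

Much is known about error rates. The box relaxation was analyzed exactly in [2, 3]. Thrampoulidis, Zadik and Polyanskiy [1] bounded the bit-error rate (BER) of the MAP detector using Gordon's inequality. They concluded that, at high SNR, the relaxation falls well short of the problem that it relaxes. This raises the question of whether a better iterative method, run for longer, could recover the MAP decisions.

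Existing results do not settle this. NP-hardness [5] concerns worst-case channels, and the exponential lower bound of [6] concerns sphere decoding. Papailiopoulos [4] gave a polynomial-time algorithm for square systems at SNR $2\log n$, where the MAP detector stops making errors. Overlap-gap arguments [11] apply to algorithms that are stable under perturbation of the input. The bounds of [10] concern a constant number of iterations and the estimation of the transmitted vector.

The closest work is on the number of matrix–vector products needed for eigenvectors and linear systems [7, 8, 9]. In particular, Braverman, Hazan, Simchowitz and Woodworth [8] proved a linear lower bound for ill-conditioned least squares at inverse-polynomial accuracy. Our problem may be well conditioned, and we ask only for constant accuracy.

In this paper, we show that at fixed SNR and antenna ratio, $n^{1-\epsilon}$ products do not suffice even to approximate the MAP decisions. We assume nothing about the stability or running time of the algorithm. The proof runs the algorithm on several nearly identical noise vectors. A martingale inequality shows that some run learns almost nothing about its own MAP solution beyond what earlier runs revealed. If that run succeeds, its solution lies near a low-dimensional subspace that was fixed in advance. We then show that this is very unlikely.

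## 2. Setting

The receiver observes $y=Ax_0+\sigma z\in\mathbb R^m$. Here $x_0\in\{\pm1\}^n$ is fixed, $A$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $z$ is an independent standard Gaussian vector. The parameters $\sigma>0$ and $\delta=m/n>0$ stay fixed as $n\to\infty$. The MAP, or jointly optimal (JO), detector is
$$\hat x(z)=\arg\min_{x\in\{\pm1\}^n}\|y-Ax\|.$$
The minimizer is almost surely unique. Equivalently, it minimizes
$$\mathcal L_z(x)=\tfrac12\|p(x)\|^2-\sigma\langle z,p(x)\rangle,\qquad p(x)=A(x-x_0).\tag{1}$$
We write $F(z)=\min_x\mathcal L_z(x)$ and $\hat p(z)=p(\hat x(z))$. With $K=A^TA-\delta I$, on the hypercube we have
$$\mathcal L_z(x)=\tfrac12x^TKx-\langle A^Ty,x\rangle+\text{const}.\tag{2}$$
Let $f(x,z)=A^Ty-Kx$. This is the matched-filter output after cancelling interference according to $x$.

A **$T$-query algorithm** receives $y$ and makes at most $T$ adaptive queries. Each query returns $Av$ or $A^Tw$ for a vector of its choice. It has no other access to $A$. It may be randomized, may depend on $x_0$, and may perform any measurable computation.

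We abbreviate "with probability approaching one" to wpa 1. The constants $C,c>0$ depend only on $\delta,\sigma$ and may change between lines. We write $P_W$ and $P_W^\perp$ for the projections onto a subspace $W$ and onto its orthogonal complement. The vector $x_S$ is $x$ with its entries outside $S$ set to zero, and $\|\cdot\|_0$ counts nonzero entries.

## 3. Results

### 3.1. Lower bound

We allow the algorithm to output a subspace, which only makes its task easier.

**Theorem 3.1.** *Fix $\delta,\sigma>0$ and $\epsilon\in(0,1)$. There exists $\tau=\tau(\delta,\sigma,\epsilon)>0$ with the following property. Let $1\le T\le n^{1-\epsilon}$, and let a $T$-query algorithm output a subspace $U\subset\mathbb R^n$ of dimension at most $T$. Then, wpa 1,*
$$\operatorname{dist}(\hat x(z),U)^2\ge4\tau n.$$
*In particular, if a $T$-query algorithm outputs $\tilde x\in\{\pm1\}^n$, then $\|\tilde x-\hat x(z)\|_0\ge\tau n$ wpa 1.*

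**Remark 1 (What the model covers).** The theorem applies to the iterative methods of Section 1 and to neural networks obtained by unfolding them. It applies to local search, where reading a column costs one query. It also covers a final selection from a list of $T$ candidates, or an exhaustive search over $T-1$ unreliable bits, even if that final stage sees all of $A$. Since $n$ queries reveal $A$, the exponent cannot be improved. The theorem bounds access to the channel and gives no superpolynomial bound on running time.

**Remark 2 (Decisions versus error rates).** The theorem is not a lower bound on BER. When its state evolution has a unique fixed point, AMP comes within any fixed tolerance of the optimal BER in a constant number of iterations [12, 13]. Thus the individually optimal error rate can be cheap to approach while the jointly optimal decisions are expensive. Since an algorithm in our model may output $x_0$, the constant $\tau$ is at most the BER bound $\theta_0$ of [1].

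### 3.2. Near-optimal vectors

The proof uses two results that do not involve algorithms. Let $\xi$ be a standard Gaussian vector independent of $(A,z)$. For $0<b<n$, define
$$z'=\sqrt{1-\theta^2}\,z+\theta\xi,\qquad\theta=\sqrt{b/n}.\tag{3}$$
Then $(A,z')$ has the same law as $(A,z)$. Also $\xi=\theta z'+\sqrt{1-\theta^2}\,\xi'$, where $\xi'$ is standard Gaussian and independent of $(A,z')$. Hence, for any $v$ determined by $(A,z')$ with $\|v\|=O_P(\sqrt n)$,
$$\langle\xi,v\rangle=\theta\langle z',v\rangle+O_P(\sqrt n).\tag{4}$$

**Theorem 3.2.** *There exist $\kappa\in(0,1)$ and $c>0$, depending only on $\delta,\sigma$, such that the following holds whenever $b\to\infty$ and $b=o(n)$. There is an event $\mathcal E$, determined by $(A,z,\xi)$ and holding wpa 1, such that for every $x\in\{\pm1\}^n$,*
$$\Pr\big(\mathcal E,\ \|\hat x(z')-x\|_0\le\kappa n\ \big|\ A,z\big)\le e^{-cb}.$$

**Theorem 3.3.** *For $\epsilon,\kappa\in(0,1)$ there exists $\eta=\eta(\delta,\sigma,\epsilon,\kappa)>0$ such that, wpa 1 over $A$, the following holds. For every $z\in\mathbb R^m$ and every subspace $V\subset\mathbb R^n$ of dimension at most $n^{1-\epsilon}$, the set*
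$$\mathcal X(z,V)=\big\{x\in\{\pm1\}^n:\ \mathcal L_z(x)\le F(z)+\eta n,\ \operatorname{dist}(x,V)^2\le\eta n\big\}$$
*is covered by at most $\exp(n^{\epsilon/10})$ Hamming balls of radius $\kappa n$.*

**Remark 3 (Replica symmetry breaking).** Take $x=\hat x(z)$ in Theorem 3.2. A noise perturbation whose total energy diverges, however slowly, then changes a constant fraction of the MAP decisions. This holds at every fixed SNR. It is a rigorous manifestation of the replica symmetry breaking discussed in [1, 14], and is related to chaos in spin glasses [15].

### 3.3. Proof of Theorem 3.1

By fixing the random seed, we may assume that the algorithm is deterministic. Take $\kappa$ from Theorem 3.2, and take $\eta$ from Theorem 3.3 applied with $\epsilon/2$ and $\kappa$. Set
$$b=n^{\epsilon/4},\qquad\Delta=b\log n,\qquad J=\lceil\log n\rceil.$$
Define $z_1,\dots,z_J$ by (3), using the same $z$ and independent $\xi_1,\dots,\xi_J$. We run the algorithm on $Ax_0+\sigma z_j$ for $j=1,\dots,J$ in turn. Run $j$ *succeeds* if its output is at squared distance less than $4\tau n$ from $\hat x(z_j)$. All runs have the same success probability, so it suffices to find one for which this probability tends to zero.

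We answer queries by the steps described before Proposition A.2. They maintain subspaces $V\subset\mathbb R^n$ and $W\subset\mathbb R^m$ that contain the queried vectors and satisfy $AV\subset W$. We begin by querying $Ax_0$ and $A^Tz$. Before run $j$ we query $A^T\xi_j$, which adds one unit vector $o_j$ to $W$. Run $j$ then takes exactly $2T$ steps, after padding: $T$ for the algorithm and $T$ to put its output subspace inside $V$.

Let $P_j$ project onto the $2T$ directions that these steps add to $W$. Let $V_j,W_j$ be the subspaces after run $j$, with $V_0,W_0$ those after the two initial queries. All have dimension at most $n^{1-\epsilon/2}$ for large $n$, and
$$P_{W_{j-1}}^\perp=o_jo_j^T+P_j+P_{W_j}^\perp.\tag{5}$$

*Some run learns little.* Evaluating $\mathcal L_{z_j}$ at $\hat x(z)$ gives
$$F(z_j)-F(z)\le\sigma\big(1-\sqrt{1-\theta^2}\big)\langle z,\hat p(z)\rangle-\sigma\theta\langle\xi_j,\hat p(z)\rangle=O_P(b).$$
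The pair $(z,z_j)$ is exchangeable, so the event $\mathcal A_j=\{|F(z_j)-F(z)|<\Delta\}$ holds wpa 1. By Proposition A.2(ii),
$$\mathbb E\big[\mathbf 1_{\mathcal A_j}\|P_j\hat p(z_j)\|^2\big]\le\mathbb E\|P_j\hat p(z)\|^2+C\Delta\sqrt{Tn}.$$
The last term is $o(n)$. The $P_j$ are mutually orthogonal, so the first terms on the right sum over $j$ to at most $\mathbb E\|\hat p(z)\|^2\le Cn$. Hence there is a deterministic index $j=j(n)$ for which
$$\|P_j\hat p(z_j)\|^2=o_P(n).\tag{6}$$
Fix this index.

*Success places the solution near $V_{j-1}$.* By (4), $\langle\xi_j,\hat p(z_j)\rangle=O_P(\sqrt{bn})$. Since $\xi_j$ is independent of $W_{j-1}$, we have $\|P_{W_{j-1}}\xi_j\|^2=o_P(n)$ and $\|P^\perp_{W_{j-1}}\xi_j\|^2\ge m/2$ wpa 1. The vector $o_j$ is the direction of $P^\perp_{W_{j-1}}\xi_j$, so $\langle o_j,\hat p(z_j)\rangle^2=o_P(n)$.

If run $j$ succeeds, then $\|P^\perp_{W_j}\hat p(z_j)\|^2\le4\tau n\|A\|^2$, because $x_0\in V_j$ and $AV_j\subset W_j$. Together with (5) and (6), success therefore implies
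$$\|P^\perp_{W_{j-1}}\hat p(z_j)\|^2\le C\tau n+o_P(n).\tag{7}$$

Now condition on the history up to the end of run $j-1$. By Proposition A.2(i), for each $x$,
$$\|P^\perp_{W_{j-1}}p(x)\|^2\sim\operatorname{dist}(x,V_{j-1})^2\,\chi_k^2/n,\qquad k\ge m/2.$$
For small enough $c$ we have $\Pr(\chi^2_k\le cn)\le3^{-n}$. So wpa 1 the left side is at least $c\operatorname{dist}(x,V_{j-1})^2$ for all $2^n$ vectors $x$. For small enough $\tau$, (7) then gives $\operatorname{dist}(\hat x(z_j),V_{j-1})^2\le\eta n$.

Finally, $\max_x|\mathcal L_z(x)-\mathcal L_{z_j}(x)|=O_P(\sqrt{bn})$, so $\mathcal L_z(\hat x(z_j))\le F(z)+\eta n$ wpa 1. We have shown that
$$\Pr(\text{run }j\text{ succeeds})\le\Pr\big(\hat x(z_j)\in\mathcal X(z,V_{j-1})\big)+o(1).$$

*This is unlikely.* The set $\mathcal X(z,V_{j-1})$ is determined by $(A,z,\xi_1,\dots,\xi_{j-1})$, and $\xi_j$ is independent of these. Cover the set using Theorem 3.3 and apply Theorem 3.2 to each ball. The last probability is at most
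$$\exp\big(n^{\epsilon/20}-cn^{\epsilon/4}\big)+o(1)\to0.\qquad\blacksquare$$

### 3.4. Proof of Theorem 3.2

We translate the decision regions of the detector, viewed as sets of $\xi$, so that they stay disjoint while their Gaussian measure grows.

Fix a small $t>0$, to be chosen below. Let $h(u)=\max(-1,\min(1,u/t))$, applied coordinatewise. With $z^\circ=\sqrt{1-\theta^2}\,z$, define
$$Y(x)=A\Big(\tfrac12(x+x_0)-h\big(f(x,z^\circ)\big)\Big).$$
This map does not depend on $\xi$. On the event $\|A\|\le C$, it satisfies $\|Y(x)\|^2\le Cn$.

*Step 1: wpa 1, $\langle\xi,Y(\hat x(z'))\rangle\le-c\theta n$.* Write $\hat x=\hat x(z')$ and $f=f(\hat x,z')$. Let
$$Y'=A\big(\tfrac12(\hat x+x_0)-h(f)\big)=-\tfrac12\hat p(z')+A\big(\hat x-h(f)\big).$$
By Proposition A.1(iii), $\sigma\langle z',\hat p(z')\rangle\ge-F(z')\ge cn$. By Proposition A.1(iv), $\|\hat x-h(f)\|^2\le4t^{3/2}n$. Since $Y'$ is determined by $(A,z')$, equation (4) gives
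$$\langle\xi,Y'\rangle\le\theta n\big(-c+Ct^{3/4}\big)+O_P(\sqrt n).\tag{8}$$

Put $\zeta=A^T\xi$, so that $f(\hat x,z^\circ)=f-\sigma\theta\zeta$. Then
$$\langle\xi,Y(\hat x)-Y'\rangle=\sum_i\zeta_i\big(h(f_i)-h(f_i-\sigma\theta\zeta_i)\big)\le\frac{\sigma\theta}{t}\|\zeta_S\|^2,$$
where $S=\{i:|f_i|\le2t\text{ or }\sigma\theta|\zeta_i|>t\}$. The second condition holds for $O_P(b)=o_P(n)$ indices. Proposition A.1(iv) thus gives $|S|\le2t^{3/2}n$ wpa 1. By Proposition A.1(i), the right side is at most $C\theta n\sqrt t\log(1/t)$.

Add this to (8) and fix $t$ small. Since $\theta n=\sqrt{bn}\gg\sqrt n$, the claim follows.

*Step 2: $Y$ is monotone on small balls.* Let $d=x-x'$ have support $S$, with $|S|\le2\kappa n$. Since $f(x,z^\circ)-f(x',z^\circ)=-Kd$, we can write
$$Y(x)-Y(x')=A\big(\tfrac12d+\Lambda Kd\big)$$
for a diagonal matrix $\Lambda$ with entries in $[0,1/t]$. Using $A^TAd=\delta d+Kd$ and dropping the nonnegative term $\langle Kd,\Lambda Kd\rangle$, we get
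$$\langle A(x-x'),Y(x)-Y(x')\rangle\ge\Big(\frac\delta2-\Big(\frac12+\frac\delta t\Big)\|K_{SS}\|\Big)\|d\|^2\ge0.\tag{9}$$
By Proposition A.1(i), the last inequality holds wpa 1 for all such $x,x'$, once $\kappa$ is small enough. Let $\mathcal E$ be the event that $\|A\|\le C$ and the conclusions of Steps 1 and 2 hold.

*Step 3: translation.* Fix $(A,z)$ satisfying (9) and $\|A\|\le C$, and fix a Hamming ball $\mathcal B$ of radius $\kappa n$. Let $\mathcal C_x$ be the set of $\xi$ for which $x$ is the unique minimizer of $\mathcal L_{z'}$. Suppose that $\xi\in\mathcal C_x$ and $\tilde\xi\in\mathcal C_{x'}$ with $x\neq x'$. Adding the two strict optimality inequalities gives
$$\langle\xi-\tilde\xi,A(x-x')\rangle>0.$$
By (9), for every $s\ge0$ the sets $\mathcal C_x+sY(x)$, $x\in\mathcal B$, are therefore disjoint. Their Gaussian measures sum to at most one. After a change of variables, this reads
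$$\mathbb E_\xi\Big[\mathbf 1_{\{\hat x\in\mathcal B\}}\exp\Big(-s\langle\xi,Y(\hat x)\rangle-\tfrac12s^2\|Y(\hat x)\|^2\Big)\Big]\le1.$$
On $\mathcal E$, the exponent is at least $cs\theta n-Cs^2n$. Take $s$ to be a small constant multiple of $\theta$. The exponent is then at least $c\theta^2n=cb$, which proves the theorem. $\blacksquare$

### 3.5. Proof of Theorem 3.3

Set $r=n^{-\epsilon/40}$ and $M=\lceil n^{1-\epsilon/2}\rceil$. Suppose that the covering claim fails for some $z$ and $V$. Then $\mathcal X(z,V)$ has a subset $\mathcal Z$ with $|\mathcal Z|>\exp(n^{\epsilon/10})$ and all pairwise Hamming distances above $\kappa n$.

*Step 1: nearly orthogonal differences.* We use a Euclidean analogue of the sunflower argument. Start with the center $\mu=0$. Suppose that, for some $x\in\mathcal Z$ and some choice of sign in $v=\pm(x-\mu)$, the set
$$\{x'\in\mathcal Z:\langle x'-\mu,v\rangle>rn\}$$
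contains at least a fraction $1/(8M)$ of $\mathcal Z$. Replace $\mathcal Z$ by this set and $\mu$ by $\mu+rv$, and repeat.

The quantity $\max_{x'\in\mathcal Z}\|x'-\mu\|^2$ starts at $n$. Since $\|v\|^2\le n$, each replacement reduces it by at least $r^2n$. The process therefore stops after at most $r^{-2}=n^{\epsilon/20}$ replacements, with $|\mathcal Z|\ge8M$ for large $n$.

Now greedily choose distinct $x^1,\dots,x^{2M}\in\mathcal Z$ with $|\langle x^\alpha-\mu,x^\beta-\mu\rangle|\le rn$ for $\alpha\neq\beta$. This is possible because each choice excludes less than a fraction $3/(8M)$ of $\mathcal Z$. The vectors $d^\alpha=(x^{2\alpha}-x^{2\alpha-1})/2$, $\alpha\le M$, lie in $\{0,\pm1\}^n$ and satisfy
$$\|d^\alpha\|_0>\kappa n,\qquad\operatorname{dist}(d^\alpha,V)^2\le\eta n,\qquad|\langle d^\alpha,d^\beta\rangle|\le rn\quad(\alpha\ne\beta).\tag{10}$$

*Step 2: each difference has negative energy.* Write $x^{2\alpha}=u+d^\alpha$ and $x^{2\alpha-1}=u-d^\alpha$. For any sign vector $s$ on the support of $d^\alpha$, both $u+s$ and $u-s$ lie in $\{\pm1\}^n$. By (2) and near-optimality,
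$$s^TKs-(d^\alpha)^TKd^\alpha=\sum_\pm\mathcal L_z(u\pm s)-\sum_\pm\mathcal L_z(u\pm d^\alpha)\ge-2\eta n.$$
Proposition A.1(ii) provides $s$ with $s^TKs\le-3\nu n$, where $\nu>0$ depends only on $\delta$ and $\kappa$. If $\eta\le\nu/2$, the matrix $D=[d^1,\dots,d^M]$ therefore satisfies
$$\langle K,DD^T\rangle\le-2\nu nM.$$
By (10), $D$ belongs to the class $\mathcal D_\eta$ of Proposition A.3. For small enough $\eta$, that proposition excludes the last inequality wpa 1, uniformly over $D$. $\blacksquare$

## 4. Conclusion

For BPSK on a real Gaussian channel at fixed SNR and antenna ratio, matching the MAP decisions on all but $o(n)$ bits takes $n^{1-o(1)}$ matrix–vector products. In this sense, no iterative detector does substantially better than reading the entire channel matrix. We do not know whether the bound can be raised to $\Omega(n)$, or whether $\tau$ can be taken independent of $\epsilon$. Complex channels and SNR growing with $n$ are also left open.

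## A. Properties of the channel matrix

The three propositions below are proved in Appendix B. Let $\varrho(\kappa)=\sqrt{\kappa\log(e/\kappa)}$.

**Proposition A.1.** *Fix $\kappa\in(0,1]$ and a sufficiently small $t>0$. The following hold wpa 1, with constants independent of $\kappa$ and $t$.*

(i) *$\|A\|\le C$ and $\max_i|K_{ii}|\le n^{-1/3}$. For all $|S|\le\kappa n+1$, we have $\|K_{SS}\|\le C\varrho(\kappa)$ and $\|(A^T\xi)_S\|\le C\varrho(\kappa)\sqrt n$, where $\xi$ is an independent standard Gaussian vector.*

(ii) *Every $S$ with $|S|\ge\kappa n$ supports a sign vector $s\in\{\pm1\}^S$ with $s^TKs\le-c\kappa^2n/\varrho(\kappa)$.*

(iii) *$F(z)\le-cn$.*

(iv) *With $f=f(\hat x(z),z)$, at most $t^{3/2}n$ indices satisfy $|f_i|\le2t$. At all other indices, $\hat x_i(z)=\operatorname{sign}f_i$.*

Next we describe how queries are answered. Start with $V=\{0\}$ and $W=\{0\}$. Each query is answered by one *step*.

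- For $A^Tw$, let $o$ be the unit vector along $P_W^\perp w$.
- For $Av$, let $\bar v$ be the unit vector along $P_V^\perp v$. Let $o$ be the unit vector along $P_W^\perp A\bar v$, and add $\bar v$ to $V$.

If $P_W^\perp w$ or $P_V^\perp v$ vanishes, use any unit vector in the corresponding complement. In both cases, reveal $o$ and $A^To$, and add $o$ to $W$. Thus $AV\subset W$ and $P_WA$ is always known, which determines the answer to the query. The *history* consists of everything revealed, together with all noise vectors.

**Proposition A.2.** *Suppose that the total number of steps is less than $\min(m,n)/2$.*

(i) *Given the history, $P_W^\perp A$ is distributed as $P_W^\perp GP_V^\perp$, where $G$ is an independent copy of $A$.*

(ii) *Let $z,z'$ be as in (3), and suppose that both lie in $W$ after a fixed number of steps. Let $P$ project onto the directions added to $W$ by the next $N$ steps. Then, for $\Delta>0$,*
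$$\mathbb E\Big[\mathbf 1_{\{|F(z')-F(z)|<\Delta\}}\big(\|P\hat p(z')\|^2-\|P\hat p(z)\|^2\big)\Big]\le\Delta\sqrt{2N(m+n)}.$$

For the last proposition, let $r=n^{-\epsilon/40}$ and $M=\lceil n^{1-\epsilon/2}\rceil$. Let $\mathcal D_\eta$ be the set of $D\in\{0,\pm1\}^{n\times M}$ with two properties:

- the off-diagonal entries of $D^TD$ are at most $rn$ in absolute value;
- $D$ is within Frobenius distance $\sqrt{\eta nM}$ of a matrix of rank at most $n^{1-\epsilon}$.

**Proposition A.3.** *For $\epsilon\in(0,1)$ and $\nu>0$ there exists $\eta\in(0,1)$ such that, wpa 1,*
$$\max_{D\in\mathcal D_\eta}|\langle K,DD^T\rangle|\le\nu nM.$$

## B. Proofs

We use Gaussian concentration for Lipschitz functions and the following standard results.

- *Singular values* [19]. The singular values of an $m\times k$ submatrix of $A$ lie within $\sqrt{k/n}+u$ of $\sqrt\delta$, except with probability $2e^{-nu^2/2}$.
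- *Sudakov–Fernique* [20]. If one centered Gaussian process has smaller $L^2$ increments than another, then its expected maximum is no larger.
- *Araki–Yamagami* [18]. For matrices $E,E'$ of equal size, $\|(EE^T)^{1/2}-(E'E'^T)^{1/2}\|_F\le\sqrt2\,\|E-E'\|_F$.

### B.1. Proof of Proposition A.1

(i) There are at most $\exp(Cn\varrho(\kappa)^2)$ sets $S$. The bounds on $A$ and $K$ follow from the singular value estimate and a union bound. Given $\xi$, the entries of $A^T\xi$ are i.i.d. $\mathcal N(0,\|\xi\|^2/n)$. Concentration and the same union bound give the last claim.

(ii) It suffices to treat $|S|=\lceil\kappa n\rceil$. Indeed, extending $s$ by independent random signs changes the expected value of $s^TKs$ by only $O(n^{2/3})$. Let $B$ be $K_{SS}$ with its diagonal removed, so that $\|B\|\le C\varrho(\kappa)$.

Split $S$ into halves $S_1,S_2$, and condition on columns $A_{S_1}$ obeying the norm bounds in (i). Then $\|A_{S_1}^TA_{S_2}\|_F$ has second moment at least $c\kappa^2n$. It is a $C/\sqrt n$-Lipschitz function of $\sqrt nA_{S_2}$. Hence $\|B\|_F^2\ge c\kappa^2n$, except with probability $e^{-c\kappa^2n^2}$. This survives a union bound over $S$.

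Let $s$ be the sign of a centered Gaussian vector with covariance $I-B/\|B\|$. Then
$$\mathbb E\,s^TBs=-\frac2\pi\sum_{i\ne j}B_{ij}\arcsin\frac{B_{ij}}{\|B\|}\le-\frac{2\|B\|_F^2}{\pi\|B\|}.$$
The diagonal of $K$ contributes $O(n^{2/3})$, and the claim follows.

(iii) Given $z$, the variables $g_i=-x_{0,i}(A^Tz)_i$ are i.i.d. Gaussian with variance $\|z\|^2/n\to\delta$. Flip $x_0$ on $S=\{i:g_i\ge u\}$. The resulting vector has cost (1) at most $2(\|A\|^2-\sigma u)|S|$. For a large constant $u$ this is at most $-|S|$, and $|S|\ge cn$ wpa 1.

(iv) This is a version of the stability argument of Palmer and Pond [16]. Write $x=\hat x(z)$. Flipping a set $R$ cannot lower the cost, so (2) gives
$$\langle f,x_R\rangle+x_R^TKx_R\ge0.\tag{11}$$
Taking $R=\{i\}$ gives $x_if_i\ge-n^{-1/3}$, which proves the statement about signs.

Suppose that $|f_i|\le2t$ on a set $S$ of size $\lceil t^{3/2}n\rceil$. Average over the subsets $S'\subset S$ of size $\lceil t^{7/4}n\rceil$. By (i), one of them satisfies
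$$x_{S'}^TKx_{S'}\le Ct^{1/2}|S|\varrho(t^{3/2})+o(n)\le Ct^{11/4}\sqrt{\log(1/t)}\,n.$$
By (ii), it supports a sign vector $s$ with $s^TKs\le-ct^{21/8}n/\sqrt{\log(1/t)}$. Both vectors $(x_{S'}\pm s)/2$ have the form $x_R$. Adding the two instances of (11) gives
$$0\le2t|S'|+\tfrac12\big(x_{S'}^TKx_{S'}+s^TKs\big).$$
Since $21/8<11/4$, this is false for small $t$. $\blacksquare$

### B.2. Proof of Proposition A.2

(i) This is the usual Gaussian conditioning argument [8, 12], and we prove it by induction. We also show a fact needed for (ii). Let $X=\|A^To\|^2$ and $e=A^To/\sqrt X$. Given the history before the step, $nX$ is chi-squared with a known number $k\le m+n$ of degrees of freedom. Moreover, $X$ is independent of
$$\big(o,\ e,\ (P_W^\perp-oo^T)A\big).\tag{12}$$

For a query $A^Tw$, the vector $o$ is known in advance. Then $A^To$ is an isotropic Gaussian on $V^\perp$, independent of the remaining rows, and both claims follow.

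For a query $Av$, write $P_W^\perp A=g\bar v^T+G'$. Here $g$ is an isotropic Gaussian on $W^\perp$, and $G'$ is an independent Gaussian matrix with rows orthogonal to $V$ and $\bar v$. We have
$$o=g/\|g\|,\qquad A^To=\|g\|\bar v+G'^To.$$
Given $o$, the variables $\|g\|$, $G'^To$ and $(P_W^\perp-oo^T)G'$ are independent, and the last has the law required in (i). Finally, $nX=n\|g\|^2+n\|G'^To\|^2$ is a sum of two independent chi-squared variables. Such a sum is independent of their ratio, so $X$ is independent of $e$ as well.

(ii) The argument is modeled on the O'Donnell–Servedio inequality for decision trees [17]. Consider one of the $N$ steps. Condition on the history before it and on (12), so that $A$ is a function of $X$ alone.

Since $z\in W$ is orthogonal to $o$, the cost $\mathcal L_z(x)$ depends on $X$ only through the term $\frac12X\langle e,x-x_0\rangle^2$. Thus, for almost every $X$,
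$$2X\,\partial_XF(z)=\langle o,\hat p(z)\rangle^2,$$
and the same holds for $z'$.

Let $\Gamma$ be $F(z')-F(z)$ clipped to $[-\Delta,\Delta]$. Integration by parts against the chi-squared density gives $\mathbb E[(nX-k)\Gamma]=2\,\mathbb E[X\partial_X\Gamma]$. Therefore
$$\mathbb E[(nX-k)\Gamma]=\mathbb E\Big[\mathbf 1_{\{|F(z')-F(z)|<\Delta\}}\big(\langle o,\hat p(z')\rangle^2-\langle o,\hat p(z)\rangle^2\big)\Big].$$
Sum this over the $N$ steps. The random variable $\Gamma$ is the same in every term. The variables $nX-k$ are martingale differences with variance at most $2(m+n)$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

### B.3. Proof of Proposition A.3

For $D\in\mathcal D_\eta$, let $\Phi_D=(D^TD/n)^{1/2}$. On $n\times M$ matrices, define the seminorm
$$\Psi(G)=\max_{D\in\mathcal D_\eta}|\langle G,D\rangle|\le\sqrt{nM}\,\|G\|_F.$$
Let $Z$ be an $n\times M$ standard Gaussian matrix.

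*Step 1: Gaussian comparison.* Let $A'$ be an independent copy of $A$. Put $B=(A+A')/\sqrt2$ and $B'=(A-A')/\sqrt2$, which are independent and satisfy $A^TA-A'^TA'=B^TB'+B'^TB$. By Jensen's inequality,
$$\mathbb E\max_D|\langle K,DD^T\rangle|\le2\,\mathbb E\max_D|\langle B',BDD^T\rangle|.$$
With $E=D\Phi_D$, we have $DD^T=\sqrt n\,(EE^T)^{1/2}$. Condition on $B$. By Araki–Yamagami, the process $\langle B',BDD^T\rangle$ has increments at most those of $\sqrt2\,\|B\|\langle Z,D\Phi_D\rangle$. Since $0\in\mathcal D_\eta$, removing the absolute value costs only a factor of two. Sudakov–Fernique then gives
$$\mathbb E\max_D|\langle K,DD^T\rangle|\le C\,\mathbb E\max_D\Psi(Z\Phi_D).\tag{13}$$

*Step 2: a fixed $\Phi_D$.* Fix $\nu'>0$ and let $q=\lceil20/\epsilon\rceil$, so that $r^{2q}\le1/n$. Let $g\sim\mathcal N(0,1)$. We claim that some finite combination $\psi$ of Hermite polynomials of degree at least $q$ satisfies
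$$\mathbb E|g-\psi(g)|\le\nu'.\tag{14}$$
Otherwise, by Hahn–Banach, some bounded function would be orthogonal to all these polynomials but not to $g$. That function would be a bounded polynomial, hence a constant. But constants are orthogonal to $g$.

The rows of $Z\Phi_D$ are i.i.d., with variances at most $1$ and covariances at most $r$ in absolute value. Add independent Gaussian noise to make every variance equal to $1$, and call the result $G$. This can only increase $\mathbb E\Psi$.

Apply $\psi$ entrywise. The entries of matrices in $\mathcal D_\eta$ are bounded by $1$, so (14) gives
$$\mathbb E\Psi\big(G-\psi(G)\big)\le\nu'nM.$$

Every matrix in $\mathcal D_\eta$ is the sum of two parts. One has Frobenius norm at most $\sqrt{\eta nM}$. The other has rank at most $n^{1-\epsilon}$ and Frobenius norm at most $2\sqrt{nM}$. Hölder's inequality for Schatten norms gives
$$\Psi(\psi(G))\le\sqrt{\eta nM}\,\|\psi(G)\|_F+2n^{(1-\epsilon)/4}\sqrt{nM}\,\|\psi(G)\|_{S_4}.$$
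For $\alpha\ne\beta$, the Hermite expansion gives $|\mathbb E\,\psi(G_{i\alpha})\psi(G_{i\beta})|\le C_\psi r^q$. The rows are independent, so
$$\mathbb E\|\psi(G)\|_{S_4}^4=\sum_{\alpha,\beta}\mathbb E\Big(\sum_i\psi(G_{i\alpha})\psi(G_{i\beta})\Big)^2\le C_\psi\big(n^2M+n^2M^2r^{2q}+nM^2\big)\le3C_\psi n^2M.$$
Since $n^{1-\epsilon}=o(M)$, we conclude that, uniformly in $D$,
$$\mathbb E\Psi(Z\Phi_D)\le\big(\nu'+C_\psi\sqrt\eta+o(1)\big)nM.\tag{15}$$

*Step 3: all $\Phi_D$ at once.* Let $Q=n^{\epsilon/8}$. Split $\Phi_D$ spectrally into $\Phi_{D,0}$, with eigenvalues in $[0,Q]$, and $\Phi_{D,j}$, with nonzero eigenvalues in $(Q^j,Q^{j+1}]$ for $1\le j\le4/\epsilon$. Since $\operatorname{tr}\Phi_D^2\le M\le n$, these parts exhaust the spectrum, and
$$\|\Phi_{D,j}\|\le Q^{j+1},\qquad\operatorname{rank}\Phi_{D,j}\le MQ^{-2j}.$$
For fixed $D$, the matrices $Z\Phi_{D,j}$ are independent and centered. By Jensen's inequality, each obeys the bound (15).

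Fix $j$. By the rank bound, the set $\{\Phi_{D,j}:D\in\mathcal D_\eta\}$ contains a $1/n$-net in Frobenius norm of log-cardinality at most $CM^2Q^{-2j}\log n$. Each map $Z\mapsto\Psi(Z\Phi_{D,j})$ is $\sqrt{nM}\,Q^{j+1}$-Lipschitz. Gaussian concentration therefore gives
$$\mathbb E\max_D\Psi(Z\Phi_{D,j})\le\max_D\mathbb E\Psi(Z\Phi_{D,j})+CnM\cdot Q\sqrt{\frac{M\log n}{n}}+O(\sqrt M).$$
The last two terms are $o(nM)$. Summing over $j$ and using (13), we obtain
$$\mathbb E\max_D|\langle K,DD^T\rangle|\le\frac C\epsilon\big(\nu'+C_\psi\sqrt\eta+o(1)\big)nM.$$
Given any $\nu''>0$, we can make this at most $\nu''nM$ by choosing first $\nu'$ and then $\eta$.

*Step 4: concentration.* Let
$$\Xi=\max_D\big|\|AD\|_F-\sqrt\delta\,\|D\|_F\big|.$$
Since $\Xi^2\le\max_D|\langle K,DD^T\rangle|$, we have $\mathbb E\Xi\le\sqrt{\nu''nM}$. Also, $\Xi$ is a $\sqrt M$-Lipschitz function of $\sqrt nA$, so $\Xi\le2\sqrt{\nu''nM}$ wpa 1. On this event and $\|A\|\le C$,
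$$\max_D|\langle K,DD^T\rangle|\le\Xi\,\big(\|A\|+\sqrt\delta\big)\sqrt{nM}\le C\sqrt{\nu''}\,nM.$$
Taking $\nu''$ small completes the proof. $\blacksquare$
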